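\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]

\begin{document}

\title{A Direct Convergence Proof of a Cascadic Multigrid Method for Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the error and work estimates for the cascadic
multigrid eigensolver of Han and Xie. The setting is theirs: a simple
eigenvalue, linear elements on a convex domain, and a sufficiently fine
coarsest mesh. The error analysis consists of one lemma and one induction,
and uses no auxiliary algorithm. Their bounds for the algebraic error and the
work are obtained in full. Their bound for the distance to the auxiliary
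solution is obtained with an additional term, quadratic in the finest mesh
size. This term is absorbed when the number of smoothing steps on the finest
level is bounded, and an example shows that it cannot be omitted in general.
\end{abstract}

\section{Introduction}
A cascadic multigrid method \cite{BD,Shaidurov} passes once through a
hierarchy of meshes, from coarse to fine, and applies only a smoother on each
new level. For boundary value problems the analysis is very short. The initial
error on a level is the sum of the inherited algebraic error and the
difference of two consecutive finite element solutions. The smoother does not
enlarge the first part, and it damps the second, which is small in $L^2$.

Han and Xie \cite{HX} extended the method to eigenvalue problems by means of
the multilevel correction scheme of \cite{LinXie,Xie}. Their main result
concerns a simple eigenvalue, a convex domain and a small coarsest mesh size
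$H$. If $m_k$ steps of a smoother of order $\alpha$ are made on the mesh of
size $h_k$, then the algebraic error on level $n$ has energy norm at most
\begin{equation}\label{intro}
C\Big(h_n^2+\sum_{k=2}^n(1+CH)^{n-k}\frac{h_k}{m_k^{\alpha}}\Big).
\end{equation}
For suitable smoothers and numbers $m_k$, this gives optimal accuracy at
optimal cost. Their proof introduces an auxiliary multilevel algorithm with
exact source solves. One recursion shows that its output is superclose to the
finite element solution. A comparison lemma and a second recursion then relate
the two algorithms. The same route is followed for the Gross--Pitaevskii
equation in \cite{HXGPE}. A level-by-level analysis is given in \cite{UHXZ}
for a different cascadic eigensolver, which has no source problems and no
coarse space correction. A journal version of \cite{HX} is \cite{HXX}; all our
references to statements and formulas concern the arXiv text \cite{HX}.

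The aim of this paper is to prove (\ref{intro}) almost as directly as for a
boundary value problem. We follow a single number through the levels: the
distance from the elliptic projection of the exact eigenfunction to the
current trial space. Each level creates a perturbation of order $h_k^2$, and
these perturbations must not be allowed to add up. We therefore cut a piece of
that size off the inherited error and count it with the part which the
smoother damps. This step replaces the auxiliary algorithm, the
superapproximation theorem and the comparison lemma. No finite element error
estimate for eigenvalue problems is quoted.

The same proof bounds the distance to the auxiliary solution by (\ref{intro}).
In \cite[Theorem 3.2]{HX} that distance is estimated without the term $h_n^2$.
We obtain this form when $m_n^\alpha h_n$ is bounded, and we show that it is
false for unrestricted $m_k$.

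Section 2 contains the notation and the lemma on Ritz pairs. The algorithm and
its error and work estimates are in Section 3, the counterexample is in
Section 4, and Section 5 concludes.

\section{Finite element approximation of the eigenvalue problem}
Let $\Omega\subset\mathbb{R}^d$, $d=2,3$, be a convex polygon or polyhedron,
and let $\mathcal{A}$ be a symmetric, uniformly positive definite, Lipschitz
matrix function. Put $V=H_0^1(\Omega)$ and
\[
a(v,w)=\int_\Omega\nabla v\cdot\mathcal{A}\nabla w\,dx,\qquad
b(v,w)=\int_\Omega vw\,dx,
\]
with norms $\|\cdot\|_a$ and $\|\cdot\|_b$. The problem
\begin{equation}\label{evp}
a(u,v)=\lambda b(u,v)\quad\forall v\in V,\qquad \|u\|_b=1,
\end{equation}
has eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$, and
$\|v\|_b\le\lambda_1^{-1/2}\|v\|_a$ on $V$. We fix a simple eigenvalue
$\lambda=\lambda_i$, not necessarily the first, and its eigenfunction $u$.
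Define $T:L^2(\Omega)\to V$ by $a(Tf,v)=b(f,v)$ for all $v\in V$. Then
$u=\lambda Tu$ and $\|Tf\|_a\le\lambda_1^{-1/2}\|f\|_b$.

Regular refinement of a shape-regular mesh, with refinement index $\beta>1$,
gives linear finite element spaces
\[
V_H\subseteq V_{h_1}\subset\cdots\subset V_{h_n}\subset V,\qquad
h_{k+1}=h_k/\beta .
\]
The parameter $h_k$ need only be uniformly equivalent to the mesh size. We
write $P_W$ for the $a$-orthogonal projection onto a finite dimensional space
$W\subset V$, and $P_k=P_{V_{h_k}}$. Apart from nestedness, the error analysis
uses only the standard approximation property
\begin{equation}\label{approx}
\|Tf-P_{V_h}Tf\|_a\le C_ah\|f\|_b,\qquad h\in\{H,h_1,\dots,h_n\}.
\end{equation}
If $W\supseteq V_h$ and $v\in V$, then
$b(v-P_Wv,f)=a(v-P_Wv,Tf-P_{V_h}Tf)$. This gives the Aubin--Nitsche estimates
\begin{equation}\label{dual}
\|v-P_Wv\|_b\le C_ah\|v-P_Wv\|_a,\qquad
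\|Tf-P_WTf\|_b\le C_a^2h^2\|f\|_b,
\end{equation}
and in particular
\begin{equation}\label{L2}
\|u-P_ku\|_b\le\lambda C_a^2h_k^2 .
\end{equation}

For $V_H\subseteq W\subseteq V_{h_k}$, let $(\lambda_W,u_W)$ be the $i$-th
eigenpair of (\ref{evp}) with $V$ replaced by $W$, with the sign fixed by
$b(u,u_W)\ge0$. The case $W=V_{h_k}$ is the finite element solution
$(\bar\lambda_{h_k},\bar u_{h_k})$. Set
\[
z_W=u-\lambda_WTu_W,\qquad
\varepsilon_k(W)=\|P_ku-P_Wu\|_a=\min_{w\in W}\|P_ku-w\|_a .
\]
The discrete eigenvalue equation says that $u_W=\lambda_WP_WTu_W$, that is,
\begin{equation}\label{ritz}
u_W=P_W(u-z_W).
\end{equation}

The function $\lambda_WTu_W$ is Sloan's iterated Galerkin eigenfunction
\cite{Sloan}. We bound its error $z_W$ by the classical spectral gap argument
(cf.\ \cite{DK,SF}, and \cite{DWXZ} for augmented subspaces). We use Weyl's
inequality: the $j$-th largest eigenvalues of two compact, nonnegative,
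self-adjoint operators differ by at most the norm of their difference.

\begin{lemma}\label{lem}
There are $H_0,C_1>0$, depending only on $C_a$, $i$ and the eigenvalues of
(\ref{evp}), with the following property. If $H\le H_0$ and
$V_H\subseteq W\subseteq V_{h_k}$, then $\lambda_W$ exists and is simple, and
\begin{equation}\label{z}
\|z_W\|_a\le C_1\big(h_k^2+H\varepsilon_k(W)\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $2g=\min_{j\ne i}|1-\lambda/\lambda_j|\in(0,1)$, and choose $H_0$ with
$\lambda C_a^2H_0^2<g$. The operator $B=\lambda P_WT$ is self-adjoint and
nonnegative on $L^2(\Omega)$. Its nonzero eigenvalues are $\lambda$ divided by
the Ritz values in $W$. By (\ref{dual}), $\|B-\lambda T\|_b<g$. So, by Weyl's
inequality, the $i$-th eigenvalue of $B$ is at distance less than $g$ from
$1$, and the rest of its spectrum is at distance more than $g$. Hence
$\lambda_W$ exists, is simple, and is at most $2\lambda$.

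Write $u=cu_W+w$ with $b(w,u_W)=0$ and $0\le c\le1$. Then
\[
r:=u-P_Wu=(I-B)u=c(1-\lambda/\lambda_W)u_W+(I-B)w,
\]
and the last two terms are $b$-orthogonal. Therefore
\[
c|\lambda_W-\lambda|\le2\lambda\|r\|_b,\qquad 1-c\le\|w\|_b\le\|r\|_b/g .
\]
It follows that
\[
\lambda u-\lambda_Wu_W=\lambda w+c(\lambda-\lambda_W)u_W-(1-c)\lambda_Wu_W
\]
has $b$-norm at most $\lambda(2+3/g)\|r\|_b$. Its image under $T$ is $z_W$.
Finally, (\ref{dual}) and (\ref{L2}) give
\[
\|r\|_b\le\|u-P_ku\|_b+\|(I-P_W)P_ku\|_b
\le\lambda C_a^2h_k^2+C_aH\varepsilon_k(W). \qedhere
\]
\end{proof}

\section{Analysis of the cascadic multilevel correction scheme}
In \cite[(3.4)]{HX}, the error map $S_h^m$ of $m$ smoothing steps in $V_h$ is
assumed to satisfy
\begin{equation}\label{HXsmooth}
\begin{gathered}
\|S_h^mv\|_a\le\|v\|_a,\qquad
\|S_h^mw\|_a\le\frac{C_s}{m^\alpha h}\|w\|_b,\\
\|S_h^m(v+w)\|_a\le\|S_h^mv\|_a+\|S_h^mw\|_a ,
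\end{gathered}
\end{equation}
where $\alpha>0$. We assume only the following consequence. If a source
problem has the solution $\widehat u\in V_h$, and $m$ steps lead from the
initial value $\xi\in V_h$ to $\widetilde u\in V_h$, then
\begin{equation}\label{smooth}
\|\widehat u-\widetilde u\|_a\le\|v\|_a+\frac{C_s}{m^\alpha h}\|w\|_b
\quad\text{whenever }\widehat u-\xi=v+w,\ \ v,w\in V_h .
\end{equation}
On quasi-uniform meshes this holds with $\alpha=1/2$ for the Richardson,
damped Jacobi, symmetric Gauss--Seidel and SSOR iterations. It holds with
$\alpha=1$ for conjugate gradients, whose energy error is at most that of a
linear polynomial iteration satisfying (\ref{HXsmooth}); see
\cite{BD,Shaidurov}.

\begin{algorithm}[{\cite[Algorithms 3.1 and 3.2]{HX}}]\label{alg}
Put $W_1=V_{h_1}$ and compute
$(\lambda^{h_1},u^{h_1})=(\lambda_{W_1},u_{W_1})$. For $k=1,\dots,n-1$:
\begin{enumerate}
\item Starting from $u^{h_k}$, apply $m_{k+1}\ge1$ smoothing steps to the problem
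\[
\widehat u^{h_{k+1}}\in V_{h_{k+1}},\qquad
a(\widehat u^{h_{k+1}},v)=\lambda^{h_k}b(u^{h_k},v)\quad\forall v\in V_{h_{k+1}},
\]
and call the result $\widetilde u^{h_{k+1}}$.
\item Put $W_{k+1}=V_H+\operatorname{span}\{\widetilde u^{h_{k+1}}\}$ and
compute the Ritz pair
\[
(\lambda^{h_{k+1}},u^{h_{k+1}})=(\lambda_{W_{k+1}},u_{W_{k+1}}).
\]
\end{enumerate}
\end{algorithm}

The sign convention need not be enforced in the computation: reversing the
signs of $u^{h_k}$, $\widehat u^{h_{k+1}}$ and $\widetilde u^{h_{k+1}}$
changes neither (\ref{smooth}) nor $W_{k+1}$.

To state the error estimate, put
\[
q=1+2C_1H,\qquad E_k=\sum_{j=2}^kq^{k-j}\frac{h_j}{m_j^\alpha},
\]
so that $E_1=0$ and $E_{k+1}=qE_k+h_{k+1}/m_{k+1}^\alpha$.

\begin{theorem}\label{main}
Let $\lambda$ be simple, let (\ref{approx}) and (\ref{smooth}) hold, and
suppose that
\begin{equation}\label{small}
H\le H_0,\qquad 2C_1\beta^2H\le1 .
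\end{equation}
Then, for every space $W$ with $W_n\subseteq W\subseteq V_{h_n}$, the output
of Algorithm \ref{alg} satisfies
\begin{gather}
\|u_W-u^{h_n}\|_a\le C_0(h_n^2+E_n),\label{fun}\\
0\le\lambda^{h_n}-\lambda_W\le\|u_W-u^{h_n}\|_a^2 .\label{val}
\end{gather}
In particular this holds for
$(\lambda_W,u_W)=(\bar\lambda_{h_n},\bar u_{h_n})$. The constant $C_0$ is
independent of $W$, $n$, the mesh sizes and the numbers $m_k$.
\end{theorem}

\begin{proof}
Write $e_k=\varepsilon_k(W_k)$ and $z_k=z_{W_k}$, and put
\[
\tau_k=2C_1\beta^2h_k^2,\qquad
C_2=4\lambda_1^{-1/2}C_1\beta^4+2\lambda C_a^2\beta^2,\qquad
x_k=C_sC_2E_k .
\]
We show by induction that
\begin{equation}\label{ind}
e_k\le\tau_k+x_k .
\end{equation}
This is true for $k=1$, since $e_1=0$. Assume it for some $k<n$. By Lemma
\ref{lem} and (\ref{small}),
\begin{equation}\label{zk}
\|z_k\|_a\le C_1h_k^2+C_1H\tau_k+C_1Hx_k\le2C_1h_k^2+C_1Hx_k
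=\tau_{k+1}+C_1Hx_k .
\end{equation}
The source problem gives $\widehat u^{h_{k+1}}=P_{k+1}(u-z_k)$, and
(\ref{ritz}) gives $u^{h_k}=P_{W_k}(u-z_k)$. So the initial error of the
smoother is
\[
\widehat u^{h_{k+1}}-u^{h_k}=(P_{k+1}-P_k)u+y,\qquad
y=(P_k-P_{W_k})u-(P_{k+1}-P_{W_k})z_k .
\]
Since $P_{k+1}-P_{W_k}$ is an $a$-orthogonal projection,
\[
\|y\|_a\le e_k+\|z_k\|_a\le2\tau_k+(1+C_1H)x_k .
\]
Hence there is $t\in[0,1]$ with $\|ty\|_a\le2\tau_k$ and
$\|(1-t)y\|_a\le(1+C_1H)x_k$. We apply (\ref{smooth}) with
\begin{equation}\label{cut}
v=(1-t)y,\qquad w=ty+(P_{k+1}-P_k)u .
\end{equation}
By (\ref{L2}),
$\|w\|_b\le2\lambda_1^{-1/2}\tau_k+2\lambda C_a^2h_k^2=C_2h_{k+1}^2$, and so
\[
\|\widehat u^{h_{k+1}}-\widetilde u^{h_{k+1}}\|_a
\le(1+C_1H)x_k+C_sC_2\frac{h_{k+1}}{m_{k+1}^\alpha}.
\]
Because $\widetilde u^{h_{k+1}}\in W_{k+1}$, this and (\ref{zk}) give
\begin{align*}
e_{k+1}&\le\|P_{k+1}u-\widetilde u^{h_{k+1}}\|_a
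\le\|z_k\|_a+\|\widehat u^{h_{k+1}}-\widetilde u^{h_{k+1}}\|_a\\
&\le\tau_{k+1}+qx_k+C_sC_2\frac{h_{k+1}}{m_{k+1}^\alpha}
=\tau_{k+1}+x_{k+1}.
\end{align*}
This proves (\ref{ind}).

Now let $W_n\subseteq W\subseteq V_{h_n}$. By Pythagoras' theorem, both
$\|(P_W-P_{W_n})u\|_a$ and $\varepsilon_n(W)$ are at most $e_n$. Thus
(\ref{ritz}) and Lemma \ref{lem} yield
\[
\|u_W-u^{h_n}\|_a\le e_n+\|z_W\|_a+\|z_n\|_a\le qe_n+2C_1h_n^2 .
\]
As $q\le2$, (\ref{fun}) follows from (\ref{ind}). Finally,
$\lambda^{h_n}\ge\lambda_W$ by the min-max principle, and
$a(u_W,u^{h_n})=\lambda_Wb(u_W,u^{h_n})$ implies
\[
\lambda^{h_n}-\lambda_W=\|u_W-u^{h_n}\|_a^2-\lambda_W\|u_W-u^{h_n}\|_b^2 .
\]
This gives (\ref{val}).
\end{proof}

The work estimate is the usual summation of two geometric series
\cite{BD,HX}. We take the cost model of \cite{HX}. The dimensions
$N_k=\dim V_{h_k}$ satisfy $N_k\approx\beta^{-d(n-k)}N_n$. A smoothing step on
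level $k$ costs $\mathcal{O}(N_k)$, as do the transfers between $V_{h_k}$ and
$W_k$. The eigenvalue problem in $W_1$ costs $M_{h_1}$, and each later one
costs $M_H$. With $\bar m=m_n$ and constants $\sigma,\zeta>1$, the numbers of
steps satisfy
\begin{equation}\label{steps}
\beta^{\zeta(n-k)}\le(m_k/\bar m)^\alpha\le\sigma\beta^{\zeta(n-k)},
\qquad k=2,\dots,n .
\end{equation}

\begin{theorem}\label{work}
Assume the hypotheses of Theorem \ref{main}, (\ref{steps}) and
$q\beta^{1-\zeta}<1$, and put $C_\zeta=1/(1-q\beta^{1-\zeta})$. If
$\gamma\ge2C_0h_n$ and $\bar m^\alpha\ge2C_0C_\zeta/\gamma$, then
\[
\|u_W-u^{h_n}\|_a\le\gamma h_n,\qquad
0\le\lambda^{h_n}-\lambda_W\le\gamma^2h_n^2
\]
for all $W_n\subseteq W\subseteq V_{h_n}$. For any $\bar m$, the work of
Algorithm \ref{alg} is
\begin{align*}
&\mathcal{O}(\bar mN_n+M_{h_1}+M_H\log N_n)&&\text{if }\zeta/\alpha<d,\\
&\mathcal{O}(\bar mN_n\log N_n+M_{h_1}+M_H\log N_n)&&\text{if }\zeta/\alpha=d .
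\end{align*}
\end{theorem}

\begin{proof}
The lower bound in (\ref{steps}) gives
\[
E_n\le\frac{h_n}{\bar m^\alpha}\sum_{j=0}^{n-2}(q\beta^{1-\zeta})^j
\le\frac{C_\zeta h_n}{\bar m^\alpha}.
\]
So each of the two terms in (\ref{fun}) is at most $\gamma h_n/2$, and
(\ref{val}) gives the eigenvalue bound. The work is
$M_{h_1}+(n-1)M_H+\mathcal{O}(\sum_{k=2}^nm_kN_k)$, where
$n=\mathcal{O}(\log N_n)$. By the upper bound in (\ref{steps}),
\[
\sum_{k=2}^nm_kN_k\le C\sigma^{1/\alpha}\bar mN_n
\sum_{j=0}^{n-2}\beta^{-j(d-\zeta/\alpha)} .
\]
The last sum is bounded if $\zeta/\alpha<d$, and equals $n-1$ if
$\zeta/\alpha=d$.
\end{proof}

For fixed $\gamma$ one can take $\bar m$ independent of $n$. The work is then
$\mathcal{O}(N_n)$, provided that $1<\zeta<\alpha d$ and
$M_{h_1}+M_H\log N_n=\mathcal{O}(N_n)$. Such a $\zeta$ exists for conjugate
gradients when $d=2,3$, and for the smoothers with $\alpha=1/2$ when $d=3$.

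\begin{remark}\label{compare}\rm
The results of \cite{HX} are written in terms of quantities $\eta_a(h)$ and
$\delta_h(\lambda)$, both of which are equivalent to $h$ by
\cite[(3.7)]{HX}. Thus (\ref{small}) is their condition
$C\eta_a(H)\beta^2<1$. With $W=V_{h_n}$, Theorems \ref{main} and \ref{work}
give their final error estimates (Corollaries 3.1 and 3.2) and the work
estimates of their Theorem 3.3, with no further hypothesis.

The error bounds in their Theorems 3.2 and 3.3 refer to the auxiliary
solution. In our notation this is $u_{\widetilde W_n}$, where
\begin{equation}\label{aux}
\widetilde W_1=V_{h_1},\qquad
\widetilde W_{k+1}=W_{k+1}+\operatorname{span}\{P_{k+1}Tu_{\widetilde W_k}\}.
\end{equation}
Since $W_n\subseteq\widetilde W_n\subseteq V_{h_n}$, our theorems apply to it
as well. If $n\ge2$ and $m_n^\alpha h_n\le K$, then $h_n^2\le KE_n$, and
(\ref{fun}) becomes
\begin{equation}\label{printed}
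\|u_{\widetilde W_n}-u^{h_n}\|_a\le CE_n
\end{equation}
with $C=C_0(1+K)$. Theorem 3.2 of \cite{HX} asserts (\ref{printed}) with no
restriction on the $m_k$. Likewise, Theorem 3.3 there asserts
$\|u_{\widetilde W_n}-u^{h_n}\|_a\le\gamma h_n$ for every $\gamma\in(0,1]$
once $\bar m$ is large, whereas we require $\gamma\ge2C_0h_n$. The next section
shows that both unrestricted assertions are false.
\end{remark}

\section{A counterexample}
The reason for the failure is that $\widetilde W_2$ contains the direction of
the smoothing error, however small that error is. This section is not used in
the proofs above.

\begin{proposition}\label{counter}
Let $\Omega=\{0<x_2<x_1<1\}$, $\mathcal{A}=I$, $i=1$ and $n=\beta=2$. There are
uniformly shape-regular, quasi-uniform meshes with $H=h_1$ arbitrarily small,
and a smoother satisfying (\ref{HXsmooth}) with $\alpha=1/2$ and $C_s$
independent of $H$, such that on each of these meshes
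\[
\liminf_{m_2\to\infty}\|u_{\widetilde W_2}-u^{h_2}\|_a>0 .
\]
\end{proposition}

\begin{proof}
Take the square grid of spacing $s=1/L$, with an integer $L\ge3$. Cut each
square along the diagonal parallel to $x_1=x_2$, except for
$[s,2s]\times[0,s]$, which is cut along the other diagonal. The triangles in
$\Omega$ define $V_H=V_{h_1}$, and midpoint refinement defines $V_{h_2}$.

The triangle $D$ with corners $(0,0)$, $(2s,0)$, $(s,s)$ consists of two
coarse cells, all of whose vertices lie on $\partial\Omega$. So every function
in $V_H$ vanishes on $D$. The point $p=(s,s/2)$ is an interior node of the
fine mesh, and its nodal basis function $\varphi$ is supported in $D$.

All cells are isosceles right triangles with legs parallel to the axes. On
both meshes the stiffness matrix is therefore the five-point matrix. This is
an irreducible nonsingular M-matrix, so its inverse has positive entries, and
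so does the product of its inverse with the mass matrix. Take $u>0$, and write
$\bar u=\bar u_{h_2}$, $\bar\lambda=\bar\lambda_{h_2}$ and
$\widehat u=\widehat u^{h_2}$. By Perron's theorem, the first discrete
eigenvalues are simple, and $u^{h_1}$ and $\bar u$ are positive at the interior
nodes of their meshes. Consequently
\begin{equation}\label{signs}
\widehat u(p)>0,\qquad
a(\widehat u,\varphi)=\lambda^{h_1}b(u^{h_1},\varphi)=0,\qquad
a(\bar u,\varphi)=\bar\lambda b(\bar u,\varphi)>0 .
\end{equation}
Also $\bar u\notin V_H$, and hence $\lambda^{h_1}>\bar\lambda$.

Define $A$ on $V_{h_2}$ by $b(Av,w)=a(v,w)$, and let $\Lambda\le Ch_2^{-2}$ be
its largest eigenvalue. We use the Richardson smoother $S=I-A/\Lambda$. It
satisfies (\ref{HXsmooth}) with $\alpha=1/2$, because its spectrum lies in
$[0,1)$ and $\mu(1-\mu/\Lambda)^{2m}\le\Lambda/(2m)$ for
$0\le\mu\le\Lambda$. Let $m=m_2\to\infty$. Then
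\[
y_m:=\widehat u-\widetilde u^{h_2}=S^m(\widehat u-u^{h_1})\to0 .
\]
The dominant eigenvector of $S$ is $\bar u$, and
\[
b(\widehat u-u^{h_1},\bar u)=(\lambda^{h_1}/\bar\lambda-1)\,b(u^{h_1},\bar u)>0 .
\]
Hence $y_m/\|y_m\|_b\to\bar u$. By (\ref{aux}), $y_m\in\widetilde W_2$, so
$\lambda_{\widetilde W_2}$ lies between $\bar\lambda$ and the Rayleigh quotient
of $y_m$, and tends to $\bar\lambda$. As $\bar\lambda$ is the smallest
eigenvalue of $A$ and is simple, $u_{\widetilde W_2}\to\bar u$.

On $D$, the function $u^{h_2}$ is a multiple of $\widetilde u^{h_2}$. Therefore
\[
a(u^{h_2},\varphi)\,\widetilde u^{h_2}(p)=u^{h_2}(p)\,a(\widetilde u^{h_2},\varphi).
\]
Here $\widetilde u^{h_2}\to\widehat u$, and $u^{h_2}(p)$ is bounded because
$u^{h_2}$ is a unit vector in the fixed space $V_{h_2}$. So (\ref{signs}) gives
$a(u^{h_2},\varphi)\to0$, and
\[
a(u_{\widetilde W_2}-u^{h_2},\varphi)\to a(\bar u,\varphi)>0 . \qedhere
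\]
\end{proof}

Since $E_2=h_2/m_2^{1/2}\to0$, the proposition contradicts both unrestricted
assertions in Remark \ref{compare}. The step of \cite{HX} that fails is the
comparison estimate (3.23), whose right-hand side is $C\|y_m\|_a$ in this
example. The final estimates of \cite{HX} remain true, as Section 3 shows.

\section{Concluding remarks}
For a simple eigenvalue and a sufficiently fine coarsest mesh, the error
estimate for the method of Han and Xie follows from the approximation property
(\ref{approx}), the smoothing property (\ref{smooth}) and one induction. The
algorithm and the form of the estimate are theirs, and so is the use of
$CH\beta^2<1$ to control terms of second order. The argument for Lemma
\ref{lem} is classical. The simplification comes from two choices. Working
with the distance $\varepsilon_k(W_k)$ keeps the quasi-optimality constant of
the Ritz method out of the recursion, so that the factor $1+CH$ appears
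directly. The splitting (\ref{cut}) lets the smoother absorb the terms of
order $h_k^2$, so that no second algorithm is needed.

\end{document}
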